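# The Price of Context in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much harder partial monitoring can become when the learner must compete with $K$ policies that see a context. We allow any game with finitely many outcomes and losses in $[0,1]$, and our bounds hide no game-dependent constants. Suppose the stochastic noncontextual game has minimax regret at most $At^\beta$ at every horizon $t\le T$, where $1/2<\beta\le1$. We show that expected regret $O_\beta(AT^\beta(\log K)^{1-\beta})$ is then achievable on every fixed sequence of contexts and outcomes. The same holds at $\beta=1/2$ with an extra factor $\sqrt{\log T}$. Below $1/2$ it fails: a game with a continuum of actions and random signals has polylogarithmic stochastic regret without context, and regret $\min\{K,\sqrt T\}$, up to logarithms, with context. With $N$ actions, context multiplies the regret by at most $\min\{N,K\}$, up to logarithms and an additive constant, and this factor is attained. Finally, for every game, every $K$ and every $T$, a one-round formula gives the minimax regret of the worst class of $K$ policies, up to a factor $O(\log(KT))$ and an additive constant. Our algorithm is not computationally efficient in general.

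## 1 Introduction

A partial monitoring game has a set $\mathcal A$ of $N\ge2$ actions and a finite set $[M]$ of outcomes. In round $t$ the learner picks $I_t\in\mathcal A$ and the environment picks $j_t\in[M]$. The learner suffers the loss $\ell_{I_t}(j_t)$ but sees only a signal $Y_t\sim S_{I_t}e_{j_t}$. The vectors $\ell_i\in[0,1]^M$ and the finite column-stochastic matrices $S_i$ are known. Deterministic feedback corresponds to 0/1 matrices. We allow $N=\infty$, provided every outcome distribution has an optimal action.

In the contextual problem [1], the learner also sees a context $x_t$ before acting. It competes with a class $\Pi$ of maps from contexts to actions:

$$\mathcal R_T=\sum_{t=1}^T\ell_{I_t}(j_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_{\pi(x_t)}(j_t).\tag{1}$$

We compare three quantities.

- $V_T(K)$ is the minimax value of $\mathbb E[\mathcal R_T]$ over fixed sequences $(x_t,j_t)_{t\le T}$, for the worst class with $|\Pi|\le K$.
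- $V_T^{\rm iid}(K)\le V_T(K)$ is the same quantity for i.i.d. pairs $(x_t,j_t)$.
- $U_T=\inf_{\rm learner}\sup_p\mathbb E\sum_{t\le T}(\ell_{I_t}^\top p-\min_i\ell_i^\top p)$ is the minimax regret with no context and outcomes drawn i.i.d. from an unknown $p$.

The authors of [1] argue that context can raise the regret from $\sqrt T$ to $T^{2/3}$, and they ask for upper and lower bounds that interpolate between the noncontextual and contextual regimes. We answer this question with $K$ as the measure of complexity.

### 1.1 Related Work

Finite noncontextual games are classified by local and global observability [3]. Theorem 3 of [1] asserts a contextual $\Omega(T^{2/3})$ lower bound for games that are not pairwise observable. This fails for finite policy classes, including the one used in its proof. The two environments constructed there have the same optimal action at each context, and the learner may play that action instead of following a policy. Balagopalan et al. [2] note that the usual classification survives in the realizable contextual setting, and they give efficient algorithms for it.

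The general upper bounds in this area come from the information ratio [16] and its dual, exploration by optimization [14, 15]. Lattimore [13] showed that, with finitely many actions, stationary adversaries determine the noncontextual regret exponent. His result loses subpolynomial factors and game-dependent constants. He asks for expected-regret results that also capture the dependence on the game.

Foster et al. [9] bound adversarial regret by a convexified decision-estimation coefficient. Their lower bound is localized and requires observed losses. Sharper bounds are in [8] and, for convex model classes under a regularity condition, in [5]. When losses are observed, these three papers are the closest precedent for Theorem 2.

For small $K$, the information ratio can be far too large. In bandit multiclass classification, Erez et al. [6] found the rate $\min\{K+\sqrt T,\sqrt{NT\log K}\}$, up to logarithms. They combine the entropy with a log-barrier, following [4], and we use the same combination.

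### 1.2 Our Contributions

Section 2 defines a one-round quantity $\Phi_K$, and Section 3 bounds the regret by it. The algorithm is an instance of [14]. The new point is that only uniform mixtures of at most $K$ distributions matter.

Section 4 contains the main result. Every stochastic noncontextual guarantee $At^\beta$ with $\beta\ge1/2$ lifts to the adversarial contextual problem with the same coefficient $A$, up to the factors stated in Theorem 2. The lift does not depend on $N$, $M$ or any observability parameter, and it does not require observed losses. We also show that $V_T(K)\le\tilde O(\min\{N,K\})\,U_T+1$ with no growth assumption.

Section 5 proves that $\Phi_K$ is a lower bound, even for i.i.d. data. It also gives a game with random signals showing that the threshold $\beta=1/2$ is sharp, and that the factor $\min\{N,K\}$ is sharp up to logarithms.

**Notation** Throughout, $K,T\ge2$. The letters $c,C$ denote positive universal constants that may change between lines. The probability simplex on $[M]$ is $\triangle_M$. Inequalities between measures are pointwise.

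## 2 Mixtures, Gaps, and Prices

**The Loss Structure** Let $f(p)=\min_i\ell_i^\top p$ and $\Delta_i(p)=\ell_i^\top p-f(p)$. Each $\Delta_i$ is nonnegative and convex. A *mixture* $\mu$ is a finitely supported distribution on $\triangle_M$, and $\bar\mu$ is its mean. We write $\langle p_1,\dots,p_n\rangle$ for the uniform mixture on a list, with repetitions allowed.

For $P\sim\mu$, define the regret $r_i(\mu)=\mathbb E\Delta_i(P)$ and the *gap* $G(\mu)=f(\bar\mu)-\mathbb Ef(P)$. Then

$$r_i(\mu)=\Delta_i(\bar\mu)+G(\mu),\qquad G(\mu)=\min_ir_i(\mu)\le U_1,\tag{2}$$

$$G\big(\tfrac12\nu_1+\tfrac12\nu_2\big)=\tfrac12G(\nu_1)+\tfrac12G(\nu_2)+G(\langle\bar\nu_1,\bar\nu_2\rangle).\tag{3}$$

**The Feedback Structure** Let $D_i(p,p')=\|\sqrt{S_ip}-\sqrt{S_ip'}\|_2^2$ be the squared Hellinger distance between signal laws. It is jointly convex and at most the KL divergence. The information of action $i$ is $g_i(\mu)=\mathbb ED_i(P,\bar\mu)$. If $P'$ is an independent copy of $P$, then for every $p$,

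$$g_i(\mu)\le\mathbb ED_i(P,P')\le2\,\mathbb ED_i(P,p),\tag{4}$$

because the middle term is twice the variance of $\sqrt{S_iP}$. Merging several atoms of $\mu$ into their mean preserves $\bar\mu$ and does not increase $g_i$.

**Their Interaction** A learner facing $\mu$ can either pay the gap in every round or buy enough information to resolve the mixture.

**Definition 1.** *The price of a mixture is $\operatorname{pr}(\mu)=\inf\{r_i(\mu)/g_i(\mu):g_i(\mu)>0\}$. Let $\mathcal U_K$ be the set of uniform mixtures on lists of length at most $K$. For real $\tau>0$, set*

$$\Phi_K(\tau)=\sup_{\mu\in\mathcal U_K}\min\{\tau G(\mu),\operatorname{pr}(\mu)\}.$$

*Let $\Phi_\infty(\tau)$ be the same supremum over all mixtures.*

Membership in $\mathcal U_K$ forces every atom to have weight at least $1/K$. This restriction distinguishes $\Phi_K$ from an information ratio.

**Lemma 1.** *For $\mu\in\mathcal U_{8m}$ there is $\mu'=\langle p'_1,\dots,p'_{2m}\rangle$ with $r_i(\mu')\ge r_i(\mu)/16$ and $g_i(\mu')\le8g_i(\mu)$ for all $i$. In particular, $\Phi_{2K}\le128\,\Phi_K$.*

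*Proof.* Repeat the list so that its length lies in $[4m,8m]$. Let $a$ be optimal for $\bar\mu$. Keep the $m$ entries with the largest $\Delta_a$, and merge the others into one point $p_0$. The resulting mixture $\tilde\mu$ has $G(\tilde\mu)=r_a(\tilde\mu)\ge G(\mu)/8$. Hence $r_i(\tilde\mu)\ge r_i(\mu)/8$ by (2).

Let $\mu'$ be uniform on the kept entries and $m$ copies of $p_0$. Then $\tilde\mu/2\le\mu'\le4\tilde\mu$. The left inequality gives the regret bound. The right one, together with (4), gives the information bound. For the last claim take $m=\lfloor K/2\rfloor$. □

## 3 An Exploration by Optimization Algorithm

Write $\Pi=\{\pi_1,\dots,\pi_K\}$. For $\lambda\in\{0,1\}$ and a strictly positive $w\in\triangle_K$, define the score

$$\psi_k(w)=\log w(k)-\frac\lambda K\Big(\frac1{w(k)}+\sum_{l=1}^K\log w(l)\Big).$$

A *move* is a pair $(i,F)$, where $i$ is an action and $F$ maps its signals to strictly positive vectors in $\triangle_K$.

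**Algorithm 1**

> **Input:** $\lambda\in\{0,1\}$ and $\phi,\tau>0$. Let $w_1$ be uniform.
>
> **for** $t=1,\dots,T$:
> 1. Receive $x_t$. Choose a finitely supported law of moves $(i,F)$ such that, for all $k$ and $j$, with $Y\sim S_ie_j$,
> $$\mathbb E\big[\ell_i(j)-\ell_{\pi_k(x_t)}(j)-2\phi\,(\psi_k(F(Y))-\psi_k(w_t))\big]\le4\phi/\tau.\tag{5}$$
> 2. Draw $(I_t,F_t)$ from this law, play $I_t$, and set $w_{t+1}=F_t(Y_t)$.

**Theorem 1.** *For every game, Algorithm 1 with suitable inputs gives*

$$V_T(K)\le6\log K\cdot\Phi_\infty\Big(\frac T{\log K}\Big)\quad\text{and}\quad V_T(K)\le6\log(KT)\cdot\Phi_{2K}\Big(\frac T{\log(KT)}\Big)+1.$$

The first bound uses $\lambda=0$ and is a form of the standard information-ratio bound. The second uses $\lambda=1$. The barrier then rewards information about each policy as if its weight were at least $1/K$, which lets us round the weights up to multiples of $1/K$. The proof is in Appendix A.

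## 4 From Noncontextual to Contextual Regret

**Theorem 2.** *Let $\beta\in[1/2,1]$ and $A>0$. Suppose $U_t\le At^\beta$ for all $1\le t\le T$. Then*

$$V_T(K)\le C\sqrt\kappa\,A\,T^\beta(\log K)^{1-\beta},\qquad\kappa=\min\Big\{\log(eT),\frac1{2\beta-1}\Big\}.$$

For example, any stochastic bound $At^{2/3}$ becomes the contextual bound $CAT^{2/3}(\log K)^{1/3}$. Every finite locally observable game has contextual regret $\tilde O(\sqrt{T\log K})$, whether or not it is pairwise observable. Taking $\Pi$ to be the constant policies compares the stochastic and adversarial noncontextual games.

The power of $\log K$ is correct for every finite game with $U_t\asymp t^\beta$. Indeed, using $m$ contexts in consecutive blocks gives $V_T(N^m)\ge mU_{\lfloor T/m\rfloor}$.

### 4.1 A Halving Argument

We run a good stochastic learner against $\bar\mu$. If information is expensive, it collects little, so its actions must also be good for *most* atoms of $\mu$. The remaining atoms may carry almost all of the gap. We therefore remove half of the mass and repeat at a shorter horizon. Passing from two-point gaps to general gaps in this way is reminiscent of Hyers and Ulam [10].

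We first need a change of measure, which is a variant of the Hellinger chain rule of [11]. Fix a learner and a law of i.i.d. contexts. Let $\mathbb Q$ be the law of the interaction when $j_t\sim\bar p$. Consider an alternative in which $j_t\sim p(x_t)$, with each $p(x)$ supported within the support of $\bar p$. Put

$$W_t=\prod_{s\le t}\frac{(S_{I_s}p(x_s))(Y_s)}{(S_{I_s}\bar p)(Y_s)}.$$

Under the alternative, the expectation of $\Delta_{I_t}(p(x_t))$ equals $\mathbb E_{\mathbb Q}[W_{t-1}\Delta_{I_t}(p(x_t))]$. Let $\mathcal F_t$ be generated by the observations through round $t$ together with $(x_{t+1},I_{t+1})$.

**Lemma 2.** *For every bounded $(\mathcal F_t)$-stopping time $\sigma$,*

$$\mathbb Q\Big(\min_{t\le\sigma}W_t<\tfrac14\Big)\le6\,\mathbb E_{\mathbb Q}\sum_{t\le\sigma}D_{I_t}(p(x_t),\bar p).$$

*Proof.* Write $d_t$ for the summand and $Z_t=\sqrt{W_t}$. Then $W$ is a martingale, and $\mathbb E_{\mathbb Q}[Z_t\mid\mathcal F_{t-1}]=Z_{t-1}(1-d_t/2)$. Let $\sigma'$ be the earlier of $\sigma$ and the first time that $|Z_t-1|>1/2$. Then

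$$\mathbb E_{\mathbb Q}(Z_{\sigma'}-1)^2=2(1-\mathbb E_{\mathbb Q}Z_{\sigma'})=\mathbb E_{\mathbb Q}\sum_{t\le\sigma'}Z_{t-1}d_t\le\tfrac32\,\mathbb E_{\mathbb Q}\sum_{t\le\sigma}d_t.$$

Markov's inequality finishes the proof. □

**Lemma 3.** *Let $0<\gamma\le\operatorname{pr}(\mu)$, $\omega\in(0,1]$ and $U>U_t$, with $U+tG(\mu)\le\gamma\omega/96$. Every mixture $\nu$ with $\omega\nu\le\mu$ can be written as $\frac12\nu_1+\frac12\nu_2$ with*

$$G(\nu)\le\tfrac12G(\nu_2)+48\,U/t.$$

*Proof.* Take a noncontextual learner with regret at most $U$ at horizon $t$ under every outcome distribution. Let $\mathbb Q$ be its law under $\bar\mu$. By (2) and the definition of the price,

$$\mathbb E_{\mathbb Q}\sum_{s\le t}g_{I_s}(\mu)\le\frac{U+tG(\mu)}\gamma\le\frac\omega{96}.$$

For $p$ in the convex hull of the support of $\mu$, let $E_p$ be the event $\sum_{s\le t}\Delta_{I_s}(p)>32U$. The regret under $p$ is at most $U$. It is also at least $8U\,\mathbb Q(E_p\cap\{\min_{s\le t}W_s\ge1/4\})$. Lemma 2 therefore gives

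$$\mathbb Q(E_p)\le\tfrac18+6\,\mathbb E_{\mathbb Q}\sum_{s\le t}D_{I_s}(p,\bar\mu).$$

For any mixture $\nu'\le2\nu$ we have $D_i(\bar\nu',\bar\mu)\le\mathbb E_{\nu'}D_i(P,\bar\mu)\le2g_i(\mu)/\omega$. Hence

$$\mathbb E_{P\sim\nu'}\mathbb Q(E_P)\le\tfrac14\quad\text{and}\quad\mathbb Q(E_{\bar\nu'})\le\tfrac14.\tag{6}$$

Apply the first bound with $\nu'=\nu$. Some action sequence then avoids $E_p$ for a set of $p$ of $\nu$-mass at least $3/4$. Let $\nu_1$ be $\nu$ conditioned on this set, and let $\nu_2=2\nu-\nu_1$. Averaging over that action sequence shows $G(\nu_1)\le32U/t$.

By the second bound in (6), some action sequence avoids both $E_{\bar\nu_1}$ and $E_{\bar\nu_2}$. Thus $G(\langle\bar\nu_1,\bar\nu_2\rangle)\le32U/t$. Now apply (3). □

*Proof of Theorem 2.* Put $\tau=T/\log K\le2T$. Fix a mixture $\mu$, and write $G=G(\mu)$ and $\gamma=\min\{\tau G,\operatorname{pr}(\mu)\}$. By Theorem 1, it suffices to prove $\gamma\le C\sqrt\kappa A\tau^\beta$. Assume $\gamma>0$. For $l\ge0$ set

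$$\tau_l=\min\Big\{\Big(\frac{\gamma2^{-l}}{384A}\Big)^{1/\beta},\ \frac{\gamma2^{-l}}{192\,G}\Big\}\le T.$$

Starting from $\nu^0=\mu$, we construct mixtures with $2^{-l}\nu^l\le\mu$ and

$$G(\nu^l)\le\tfrac12G(\nu^{l+1})+192A\tau_l^{\beta-1}.\tag{7}$$

If $\tau_l\ge1$, apply Lemma 3 with $\omega=2^{-l}$, $t=\lfloor\tau_l\rfloor\ge\tau_l/2$ and $U=2At^\beta$, and take $\nu^{l+1}=\nu_2$. If $\tau_l<1$, take $\nu^{l+1}=\nu^l$ and use $G(\nu^l)\le U_1\le A$.

Iterate (7) for $J=\lceil\log_2(2T)\rceil$ steps to get

$$G\le2^{-J}A+CA\Big(\frac A\gamma\Big)^{\frac{1-\beta}\beta}\sum_{l<J}2^{-l(2-1/\beta)}+CA\Big(\frac G\gamma\Big)^{1-\beta}\sum_{l<J}2^{-l\beta}.$$

The first sum is at most $C\kappa$, because $2-1/\beta\ge2\beta-1\ge0$. The second is at most $C$. Also $2^{-J}\le(G/\gamma)^{1-\beta}$, since $G/\gamma\ge1/(2T)$.

Put $X=G^\beta\gamma^{1-\beta}/A$ and divide by $G$. We obtain $1\le C(\kappa X^{-1/\beta}+X^{-1})$, so $X\le C\kappa^\beta$. Since $\kappa\le1/(2\beta-1)$, we have $\kappa^{\beta-1/2}\le2$. Therefore

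$$\gamma\le(\tau G)^\beta\gamma^{1-\beta}=A\tau^\beta X\le C\sqrt\kappa A\tau^\beta.\qquad\square$$

### 4.2 An Application to Convex Bandits

Theorem 2 does not depend on $N$ or $M$, so it survives discretization.

**Corollary 1.** *Let $\mathcal K\subset\mathbb R^d$ be a convex body. Suppose stochastic convex bandits on $\mathcal K$, with losses in $[0,1]$ and Bernoulli observations, have minimax regret at most $A\sqrt t$ for all $t\le T$. Then expected regret $CA\sqrt{dT}\log(dT)+C$ is achievable on every fixed sequence of convex losses $\mathcal K\to[0,1]$.*

*Proof.* By John's theorem, assume that $\mathcal K$ lies between the centered balls of radii $1$ and $d$. Restricting to $\mathcal A=(1-1/T)\mathcal K$ costs at most $1$ in regret. The stochastic bound holds on this scaled copy, and all losses are $T$-Lipschitz there.

As constant policies, use a $T^{-2}$-net of $\mathcal A$, so that $\log K\le Cd\log(dT)$. As outcomes, use a finite $T^{-2}$-net of the losses in the uniform norm on $\mathcal A$. Signals are Bernoulli with mean equal to the loss, which the learner can simulate. Replacing each loss by its nearest outcome changes the law of the interaction by at most $1/T$ in total variation. These approximations cost $O(1)$ in total, and Theorem 2 applies. □

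Fokkema et al. [7] prove the stochastic bound with $A=d^{3/2}\operatorname{polylog}(dT)$ when computation is unrestricted. The corollary then gives $\tilde O(d^2\sqrt T)$, compared with $\tilde O(d^{5/2}\sqrt T)$ in [12].

### 4.3 A Bound without Growth Assumptions

**Theorem 3.** *For every game, with $n=\min\{N,K\}$,*

$$V_T(K)\le C\,n\log n\,\log(KT)\,U_T+1.$$

For a fixed game with finitely many actions, context therefore costs at most a factor of order $\log(KT)$, whatever the rate. The proof, in Appendix C, extracts a hard two-point mixture from any hard mixture. It splits the gap among the kinks of $f$ on the segments from $\bar\mu$ to the atoms. Kinks near $\bar\mu$ are handled by shortening a segment. Distant kinks are pooled according to the pair of actions that they separate.

## 5 Lower Bounds

**Lemma 4.** *Both $U_T$ and $V_T^{\rm iid}(2)$ are at least $\Phi_2(T)/192$.*

*Proof.* Let $\mu=\langle p_1,p_2\rangle$ with $\gamma=\min\{TG(\mu),\operatorname{pr}(\mu)\}>0$. Use one context and two constant policies that are optimal for $p_1$ and $p_2$. Run any learner under $\bar\mu$. Let $\sigma$ be the largest $t\ge0$ with $\sum_{s\le t}r_{I_s}(\mu)<\gamma/24$.

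Then $\sigma$ is an $(\mathcal F_t)$-stopping time, $\sigma<T$, and $\sum_{s\le\sigma}g_{I_s}(\mu)\le1/24$. By Lemma 2, with probability at least $1/2$ both likelihood ratios stay at least $1/4$ through time $\sigma$. Rounds $1,\dots,\sigma+1$ therefore contribute at least $\frac12\cdot\frac14\cdot\frac\gamma{24}$ to the average regret under $p_1$ and $p_2$. □

**Theorem 4.** *For every game,*

$$c\,\Phi_K(T)\le V_T^{\rm iid}(K)\le V_T(K)\le C\log(KT)\,\Phi_K(T)+1.$$

The upper bound follows from Theorem 1 and Lemma 1. For the lower bound, each context assigns the atoms of a hard mixture to the policies by a fresh random permutation. Until the learner has paid a constant fraction of the price, half of the policies remain plausible, and they hold a random half of the atoms. Either such a half keeps a constant fraction of the gap, or the means of the two halves form a hard instance for Lemma 4. The details are in Appendix D.1.

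Our last result shows that context can change the rate. Consider a version of apple tasting with outcomes $j\in\{0,1\}$, in which the learner chooses a portion $s\in[0,1]$. The losses are

$$\ell_s(0)=s,\qquad\ell_s(1)=1-s+s\log s.$$

The outcome is revealed with probability $s$. Otherwise the signal is blank.

**Theorem 5.** *In this game $U_T\le C\log^6(eT)$, while*

$$c\min\{K,\sqrt T\}\le V_T^{\rm iid}(K)\le V_T(K)\le C\min\{K,\sqrt T\}\log^8(KT).$$

*The same bounds hold for the finite action set $\{(l/n)^2:0\le l\le n\}$ whenever $T\le n^2$.*

Hence Theorem 2 fails for every $\beta<1/2$. Taking $K=n$ and $T=n^2$ shows that Theorem 3 is sharp up to logarithms. The proof, in Appendix D.2, also gives $\Phi_\infty(T)\ge\sqrt T/8$. So $\Phi_K$ cannot be replaced by $\Phi_\infty$ in Theorem 4.

## 6 Conclusion

At rates of $\sqrt T$ and above, a stochastic noncontextual guarantee already implies an adversarial contextual one. At faster rates the number of policies can matter polynomially, and $\Phi_K$ describes the transition up to one logarithm.

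Several questions remain. Theorem 4 concerns the worst class of a given size and does not characterize each class separately. We have not shown that the factor $\sqrt{\log T}$ at $\beta=1/2$ is necessary, or that Theorem 3 is sharp for deterministic feedback. Finally, our transfer uses minimax duality, so it does not turn an efficient stochastic learner into an efficient contextual one.

## A Proof of Theorem 1

For $\lambda=0$, take $h=\log K$, $\tau=T/h$ and $\phi>\Phi_\infty(\tau)$. For $\lambda=1$, take $h=\log(KT)$, $\tau=T/h$ and $\phi>\Phi_{2K}(\tau)$.

For a strictly positive $u\in\triangle_K$, the expected score $\sum_ku(k)\psi_k(w)$ is maximized at $w=u$. The maximum is

$$\Psi(u)=\sum_ku(k)\log u(k)-\lambda-\frac\lambda K\sum_k\log u(k).$$

**Feasibility of (5).** There are finitely many pairs $(k,j)$, so the minimax theorem applies. It suffices to show that, for every law $\xi$ of $(k,j)$, the infimum over moves of the $\xi$-average of the left side of (5) is at most $2\phi/\tau$. This infimum is concave in $\xi$. It is finite at the uniform law, where $Y$ is independent of $k$. We may therefore assume that $\xi$ has full support.

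Let $u$ be the marginal of $k$, let $p_k$ be the law of $j$ given $k$, and let $\bar p=\sum_ku(k)p_k$. For an action $i$, let $F(Y)$ be the posterior of $k$. The expected gain in score is at least

$$\begin{aligned}\mathbb E\Psi(F(Y))-\Psi(u)&=\sum_ku(k)\,{\rm KL}(S_ip_k\|S_i\bar p)+\frac\lambda K\sum_k{\rm KL}(S_i\bar p\|S_ip_k)\\&\ge\sum_k\Big(u(k)+\frac\lambda K\Big)D_i(p_k,\bar p).\end{aligned}$$

The expected loss difference is at most $\sum_ku(k)\Delta_i(p_k)$.

If $\lambda=0$, let $\mu$ give weight $u(k)$ to $p_k$, and put $\alpha=1$. If $\lambda=1$, let $\mu$ be uniform on a list with $\lceil Ku(k)\rceil$ copies of each $p_k$. This list has length $\alpha K$ for some $\alpha\in[1,2]$. In both cases, using (4), the average is at most $\alpha(r_i(\mu)-\phi g_i(\mu))$.

By the choice of $\phi$, either $G(\mu)<\phi/\tau$ or $\operatorname{pr}(\mu)<\phi$. In either case some action makes the average at most $2\phi/\tau$.

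**The regret.** Summing (5), the expected regret against $\pi_k$ is at most

$$4\phi h+2\phi\,\mathbb E[\psi_k(w_{T+1})-\psi_k(w_1)].$$

For $\lambda=0$ the bracket is at most $\log K=h$.

For $\lambda=1$, let $\pi_{k^*}$ be the best policy for the sequence. Average the bound over $k$ with weights $u=(1-1/T)e_{k^*}+\mathbf 1/(KT)$. This raises the comparator's loss by at most $1$. We have $\psi_k(w_1)=-1$ and $\Psi(u)\le\log(KT)-1$, so the averaged bracket is at most $h$.

The regret is thus at most $6\phi h+\lambda$. Let $\phi$ decrease to its lower limit. □

## B Two Facts about Segments

Let $p(s)=(1-s)p_0+sp_1$. The following facts are used in Appendix C.

**Fact 1.** If $0<s<1$ and $p(s+\eta)\in\triangle_M$, then

$$D_i(p(s+\eta),p(s))\le\frac{2\eta^2}{s(1-s)}D_i(p_1,p_0).$$

To see this, let $a,b$ be the probabilities of a signal under $p_0,p_1$. That signal contributes at most $\eta^2(a-b)^2/((1-s)a+sb)$ to the left side. The denominator is at least $s(1-s)(a+b)$, and $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$.

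**Fact 2.** If action $a$ is optimal for $p_0$ and $0\le s\le1$, then

$$(1-s)\Delta_i(p_0)\le\Delta_i(p(s))+s\Delta_a(p_1).$$

Indeed, $\Delta_i(p(s))\ge(\ell_i-\ell_a)^\top p(s)\ge(1-s)\Delta_i(p_0)-s\Delta_a(p_1)$.

## C Proof of Theorem 3

By Theorem 1 and Lemmas 1 and 4, it suffices to show $\Phi_K(T)\le Cn\log n\,\Phi_2(T)$.

Fix $\mu\in\mathcal U_K$ with $\gamma=\min\{TG(\mu),\operatorname{pr}(\mu)\}>0$. If $N<K$, assign each atom an optimal action and merge the atoms that have the same action. This preserves every $r_i$ and increases no $g_i$. So $\mu$ has at most $n$ atoms $p_b$, with weights $q_b$. Write $\bar p=\bar\mu$, $G=G(\mu)$ and $d_i=\Delta_i(\bar p)$. Then

$$TG\ge\gamma,\qquad\gamma g_i(\mu)\le d_i+G\quad\text{for all }i.\tag{8}$$

Let $a$ be optimal for $\bar p$. Set $p_b(s)=\bar p+s(p_b-\bar p)$ for $s\in[-q_b,1]$. The point $p_b(-q_b)$ is a convex combination of the atoms with weights at most twice the original ones. Hence $D_i(p_b(-q_b),\bar p)\le2g_i(\mu)$.

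The function $s\mapsto\Delta_a(p_b(s))$ is convex, Lipschitz, nonnegative and zero at $0$. On $[0,1]$ it therefore equals $\int(s-u)_+\zeta_b(du)$ for a finite measure $\zeta_b$ on $[0,1)$. The difference between the function and this integral is convex on all of $[-q_b,1]$.

The measures $\rho_b(du)=q_b(1-u)\zeta_b(du)$ have total mass $\sum_bq_b\Delta_a(p_b)=G$. Call the mass of $\rho_b$ *near* if it lies at $u\le nq_b$, and *far* otherwise.

### C.1 At least half of the mass is near

For each $b$, cover the near range by the cell $[0,q_b]$, labeled $x=1$, and the cells $(xq_b/2,xq_b]$ for $x=2,4,\dots,2^{\lceil\log_2n\rceil}$. Some cell of some atom has $\rho_b$-mass at least $G/n'$, where $n'=2n(1+\lceil\log_2n\rceil)$. For this cell, $x\le n'$ and $xq_b\le2$.

Put $v=\min\{1,2xq_b\}$ and $\mu'=\langle p_b(-q_b),p_b(v)\rangle$. On the cell we have $\min\{u+q_b,v-u\}\ge xq_b(1-u)/2$. Hence

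$$G(\mu')\ge\frac12\int_{[0,v]}\min\{u+q_b,v-u\}\,\zeta_b(du)\ge\frac{xG}{4n'}.$$

Since $\bar p$ lies between the two atoms of $\mu'$, convexity gives $r_i(\mu')\ge d_i/2$. Together with $r_i(\mu')\ge G(\mu')$, this gives $r_i(\mu')\ge x(d_i+G)/(8n')$. By (4) and convexity,

$$g_i(\mu')\le2g_i(\mu)+vD_i(p_b,\bar p)\le4x\,g_i(\mu).$$

Now (8) yields $\Phi_2(T)\ge\gamma/(32n')$.

### C.2 At least half of the mass is far

If $n=K$, then $q_b\ge1/n$ and there is no far mass. So here $n=N$ is finite and $f$ is piecewise linear.

Choose an optimal action on each linear piece of each segment. A kink at $u>0$ passes from an action $i_1$ to an action $i_2$, and we call $e=(i_1,i_2)$ its *type*. Then $\delta_e:=d_{i_2}-d_{i_1}>0$ and $\zeta_b(\{u\})=\delta_e/u$.

Let $B_e$ be the set of atoms that have a far kink of type $e$, and let $\rho_e$ be the total mass of those kinks. Define

$$\alpha_e=\sum_{b\in B_e}\Big(\frac{q_b\Delta_a(p_b)}G+\frac1N\Big)\le2.$$

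Rank the actions by $d_i$, breaking ties arbitrarily. Let $|e|\ge1$ be the difference between the two ranks in $e$. Ranks increase along each segment, so $\sum_e\alpha_e|e|\le2N$. Also $\sum_e1/|e|\le N\log(eN)$. By Cauchy–Schwarz, $\sum_e\sqrt{2\alpha_e}\le2N\sqrt{\log(eN)}$. Since $\sum_e\rho_e\ge G/2$, some type satisfies

$$x\rho_e\ge\frac G{4N\sqrt{\log(eN)}},\qquad\text{where }x=(2\alpha_e)^{-1/2}.\tag{9}$$

Fix this type, and let $u_b$ be the position of its kink on the segment of $b\in B_e$. With sums over $B_e$, put

$$\omega=\sum q_b,\qquad Q=\sum\frac{q_b}{u_b},\qquad p^*=\frac1\omega\sum q_bp_b,\qquad s=\frac\omega Q\in(0,1).$$

Then $\rho_e=\delta_eQ(1-s)$. Because the kinks are far, $Q\le|B_e|/N$, and so

$$Q+\omega\Delta_a(p^*)/G\le\alpha_e.\tag{10}$$

The point $z=\bar p+s(p^*-\bar p)$ is the average of the points $p_b(u_b)$ with weights $q_b/(u_bQ)$. Hence $i_1$ and $i_2$ are both optimal at $z$, and $(\ell_{i_1}-\ell_{i_2})^\top(p^*-\bar p)=\delta_e/s$.

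Let $\eta=xQs(1-s)$, and let $\mu'$ be uniform on the two points $z\pm\eta(p^*-\bar p)$. These lie between $\bar p$ and $p^*$, since $xQ\le1$. Bounding $f$ by the smaller loss of $i_1$ and $i_2$ gives

$$G(\mu')\ge\frac{\eta\delta_e}{2s}=\frac{x\rho_e}2.\tag{11}$$

By Fact 1 and $\omega D_i(p^*,\bar p)\le g_i(\mu)$, we have $g_i(\mu')\le2x^2Q(1-s)g_i(\mu)$. Now (8), Fact 2 and (10) give

$$\gamma g_i(\mu')\le2x^2\big(Q\Delta_i(z)+\omega\Delta_a(p^*)+QG\big)\le\Delta_i(z)+G.$$

Finally, $r_i(\mu')=\Delta_i(z)+G(\mu')$. By (9) and (11), both $TG(\mu')$ and $\operatorname{pr}(\mu')$ are at least $\gamma/(8N\sqrt{\log(eN)})$. □

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Put $m=\max\{1,\lfloor(K-1)/2\rfloor\}$, so that $K\le8m$. By Lemma 1, it suffices to consider $\mu=\langle p_1,\dots,p_{2m}\rangle$. Write $G=G(\mu)$ and assume $\gamma=\min\{TG,\operatorname{pr}(\mu)\}>0$. We show that $V^{\rm iid}_T(K)\ge c\gamma$.

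For $B\subseteq[2m]$ let $\Gamma(B)=\min_i\frac1{2m}\sum_{b\in B}\Delta_i(p_b)$, which is monotone in $B$. For $|B|=m$, let $\mu_B$ be the uniform mixture of the two means over $B$ and $B^c$. By (3),

$$G=\Gamma(B)+\Gamma(B^c)+G(\mu_B).$$

Suppose that $G(\mu_B)\ge G/2$ for some $B$. Then $r_i(\mu_B)\ge r_i(\mu)/2$ and $g_i(\mu_B)\le g_i(\mu)$. So $\Phi_2(T)\ge\gamma/2$, and Lemma 4 applies. This case always occurs when $m=1$.

Otherwise $2m+1\le K$, and a uniformly random $m$-subset satisfies $\mathbb E\Gamma(B)\ge G/4$. Let the contexts be i.i.d. uniform permutations of $[2m]$. In environment $0$, outcomes have law $\bar\mu$. In environment $k\in[2m]$, the outcome at context $x$ has law $p_{x(k)}$. Let $\Pi$ contain an optimal policy for each environment.

Suppose a learner has expected regret at most $V$ in all these environments. We may assume $V\le\gamma/48$. Let $\mathbb Q$ be its law in environment $0$, and set $t=\lceil\gamma/(48G)\rceil\le T$. Since each $x_s$ is a permutation,

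$$\frac1{2m}\sum_{k=1}^{2m}\mathbb E_{\mathbb Q}\sum_{s<t}D_{I_s}(p_{x_s(k)},\bar\mu)=\mathbb E_{\mathbb Q}\sum_{s<t}g_{I_s}(\mu)\le\frac{V+(t-1)G}\gamma\le\frac1{24}.$$

Let $W^k$ be the likelihood ratio of environment $k$, and put $B_s=\{k:W^k_{s-1}\ge1/4\}$. By Lemma 2, for $s\le t$ the expected fraction of indices outside $B_s$ is at most $1/4$. Hence $\mathbb Q(|B_s|\ge m)\ge1/2$. The permutation $x_s$ is independent of $B_s$. Averaging the regret over the environments $k\ge1$ gives

$$V\ge\sum_{s\le t}\frac1{2m}\sum_k\mathbb E_{\mathbb Q}\big[W^k_{s-1}\Delta_{I_s}(p_{x_s(k)})\big]\ge\frac14\sum_{s\le t}\mathbb E_{\mathbb Q}\Gamma(x_s(B_s))\ge\frac{tG}{32}\ge\frac\gamma{1536}.\qquad\square$$

### D.2 Proof of Theorem 5

**The contextual lower bound.** Let $k=\min\{K,\lceil\sqrt T\rceil\}\ge2$. Let $\mu\in\mathcal U_K$ put weight $1/k$ on the point mass at outcome $1$, and the rest on the point mass at outcome $0$. Then $r_s(\mu)=(1-1/k)s+\ell_s(1)/k$, so

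$$r_s(\mu)\ge\frac s2\quad\text{and}\quad r_s(\mu)\ge\frac{1+s\log s}k\ge\frac1{2k}.$$

By (4), centered at outcome $0$, we have $g_s(\mu)\le4s/k$. Hence $\Phi_K(T)\ge\min\{T/(2k),k/8\}=k/8$, and Theorem 4 applies. The argument is the same on the grid, which contains $0$ and $1$.

**The noncontextual upper bound.** Let $\theta$ be the probability of outcome $1$. We measure regret against all of $[0,1]$, where the best action is $s_\theta=e^{1-1/\theta}$, with $s_0=0$. For $\theta>0$ and $s\ge s_\theta$,

$$\Delta_s(\theta)=\theta\Big(s\log\frac s{s_\theta}-s+s_\theta\Big)\le\theta\Big(2+\log\frac s{s_\theta}\Big)(\sqrt s-\sqrt{s_\theta})^2\le2(\sqrt s-\sqrt{s_\theta})^2.\tag{12}$$

With $s/s_\theta=e^{2y}$, the first inequality reads $3e^{2y}-4(1+y)e^y+1+2y\ge0$. This holds because all the Taylor coefficients are nonnegative. The final bound in (12) also holds at $\theta=0$.

Let $m_t$ be the number of outcomes revealed before round $t$, and let $\hat\theta_t$ be their mean. Put $\theta_t=\min\{1,\hat\theta_t+\sqrt{(\log T)/m_t}\}$, with $\theta_t=1$ if $m_t=0$. Fix $n\ge\sqrt T$, and play the smallest grid point $I_t=(l/n)^2$ that is at least $s_{\theta_t}$.

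The revealed outcomes are i.i.d. By Hoeffding's inequality, with probability at least $1-2/T$, every round satisfies

$$0\le\theta_t-\theta\le2\sqrt{\frac{\log T}{\max\{m_t,1\}}}.$$

Write $h=\log(eT)$. The derivative of $\sqrt{s_\theta}$ is $\sqrt{s_\theta}/(2\theta^2)$, and $\sqrt{s_\theta}\le T^{-1/2}$ for $\theta\le1/h$. On the event above,

$$0\le\sqrt{I_t}-\sqrt{s_\theta}\le2T^{-1/2}+\tfrac12h^2\sqrt{I_t}\,(\theta_t-\theta).$$

By (12), the regret in round $t$ is then at most $16/T+4h^5I_t/\max\{m_t,1\}$. Since $I_t$ is the conditional probability that $m_t$ increases,

$$\mathbb E\sum_{t\le T}\frac{I_t}{\max\{m_t,1\}}\le1+h.$$

Therefore $U_T\le18+4h^5(1+h)\le Ch^6$, for both action sets.

**The contextual upper bound.** Theorem 3 gives $V_T(K)\le CK\log^8(KT)$. Since $U_t\le C\log^6(et)\le C\sqrt t$ for all $t\le T$, Theorem 2 gives $V_T(K)\le C\sqrt{T\log K\log(eT)}$. □
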